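\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dint}{\,\mathrm{d}}

\begin{document}

\title{On the Convex Functionals Whose Least Favorable Densities Do Not Depend on the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two hypotheses, the least favorable densities of the band model are the same for all sample sizes and all priors. The convex functionals of an arbitrary number of densities that retain these properties are determined, without smoothness assumptions. If two given sample sizes admit a common minimizer under all band constraints, then all sample sizes do. This happens exactly when the functional splits, over disjoint groups of densities, into four types of terms: functionals of a single density, $f$-divergences of two densities, integrals of products of powers, and sums of Kullback--Leibler divergences and negative entropies. Independence of the prior holds exactly when, in addition, the logarithmic terms in each group share their first argument. The same condition characterizes the functionals for which independent samples are least favorable among dependent ones. Consequently, a decision problem with bounded loss has these properties only if it splits into binary problems. Two examples illustrate the results.
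\end{abstract}

\begin{IEEEkeywords}
Robust statistics, band model, least favorable distributions, multiple hypotheses, $f$-dissimilarity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{east} favorable distributions reduce inference under uncertainty to inference under a single model. In binary detection, this model has to be calculated only once. For contamination neighborhoods \cite{Huber1965}, 2-alternating capacities \cite{HuberStrassen1973}, and density bands \cite{Kassam1981,Fauss2016}, one pair of distributions is least favorable for every prior and every number of observations.

For three or more distributions, one has to fix a convex functional and minimize it over the uncertainty sets. Fau\ss{} and Zoubir \cite{Fauss2018} derived optimality conditions and algorithms for this problem under band constraints. Their solution concerns a single observation. With $m$ observations, the objective becomes an $m$-fold integral that need not be convex in the marginal densities, so one would like to reuse the single-sample solution. This raises the question studied here: \emph{for which functionals can the least favorable densities be chosen independently of the sample size, and for which can they be chosen independently of the prior?}

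Both classes are determined for all real-valued convex integrands that do not depend explicitly on the observation. Besides the classical functionals of one or two densities, they contain only a family of powers and a family of logarithms. The weighted sum of Kullback--Leibler divergences that serves as the main example in \cite{Fauss2018} turns out to belong to both classes. The probability of error and the mutual information for three or more hypotheses belong to neither. Verifying that the listed functionals have the stated properties is elementary or classical. The contribution of this paper is the proof that there are no others.

Earlier work on multiple hypotheses mostly fixes the uncertainty sets and asks for distributions that are least favorable for many objectives at once. Buja \cite{Buja1984,Buja1985} characterized their existence by the additivity of an upper standard functional and obtained a positive result for contaminated classification problems. In \cite[Sec.~VI]{Fauss2021} and \cite{Reinhard2026}, it is argued that no distributions minimize all $f$-dissimilarities under useful uncertainty models. In \cite{Fauss2020}, the least favorable distributions of a sequential test are shown to minimize a dissimilarity whose weights depend on the data. These results do not determine which individual objectives are insensitive to the sample size or to the weights. A related question, namely when two losses lead to the same optimal quantizers, is answered in \cite{Nguyen2009,Duchi2018}.

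The two exceptional families are familiar from axiomatic information theory. Sums of Kullback--Leibler divergences are characterized in \cite{Pomatto2023}, R\'enyi divergences and their multivariate versions in \cite{Mu2021,Farooq2024,Balsubramani2026}, and tensorizable $f$-divergences in \cite{Cruz2026}. Those works postulate a rule for the \emph{value} of a functional on product distributions. Here, only the \emph{location of a minimizer} is constrained. The difference already shows for two densities, where every $f$-divergence meets the present requirement.

Sections~\ref{sec:band} and \ref{sec:problem} specify the uncertainty model and the optimization problems. The characterizations are stated and discussed in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} summarizes the findings. The proofs are collected in the appendices.

\emph{Notation}: Vectors are set in boldface. Their products, powers, exponentials, and comparisons are understood element-wise. The unit vectors are $\bm e_1,\ldots,\bm e_N$, their sum is $\bm 1$, and $\X=(0,\infty)^N$. The subvector of $\bm x$ with indices in $B$ is $\bm x_B$. The partial derivative of $f$ with respect to $x_n$ is written $f_n$ wherever it exists. A function is \emph{homogeneous} if $f(\lambda\bm x)=\lambda f(\bm x)$ for all $\lambda>0$. The matrix with entries $a_ib_j-a_jb_i$ is denoted by $\bm a\wedge\bm b$. It vanishes if and only if $\bm a$ and $\bm b$ are linearly dependent.

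\section{The Density Band Uncertainty Model}
\label{sec:band}

A \emph{band system} consists of a measure space $(\Omega,\mathcal F,\mu)$ with $\mu(\Omega)<\infty$ and $N$ nonempty sets
\begin{equation*}
\mathcal P_n=\Bigl\{p: p_n'\le p\le p_n'',\ \int_\Omega p\dint\mu=1\Bigr\}.
\end{equation*}
The functions $p_n'$ and $p_n''$ are measurable and bounded away from zero and infinity, so that all integrals below are finite. A vector $\bm p=(p_1,\ldots,p_N)$ is \emph{feasible} if $p_n\in\mathcal P_n$ for all $n$.

The system is called \emph{finite} if $\Omega$ is a finite set whose points have positive mass, as is the case after discretization on a grid. A density can be fixed at a point by letting its two bounds coincide there.

\section{Problem Formulation}
\label{sec:problem}

Throughout, $f\colon\X\to\R$ is convex. For $m$ independent and identically distributed (i.i.d.) observations, the objective is
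\begin{equation}
I_f^m(\bm p)\coloneqq\int_{\Omega^m}f\bigl(\bm p(\omega_1)\cdots\bm p(\omega_m)\bigr)\dint\mu^m .
\label{eq:iid}
\end{equation}
Its feasible minimizers are the \emph{least favorable densities} for sample size $m$. The case $I_f\coloneqq I_f^1$ is the problem of \cite{Fauss2018}.

For homogeneous $f$, the functional $I_f$ is an $f$-dissimilarity \cite{Gyorfi1977}. In particular, a decision problem with prior $\bm\pi>0$ and bounded loss $L(n,d)$, where $d$ is the decision, has Bayes risk $-I_f^m$ with
\begin{equation}
f(\bm x)=-\inf_d\sum_{n=1}^N\pi_nL(n,d)\,x_n .
\label{eq:bayes}
\end{equation}
A change of the prior replaces $f$ by
\begin{equation*}
f^{\bm w}(\bm x)\coloneqq f(\bm w\bm x),\qquad \bm w\in\X .
\end{equation*}
For general $f$, independence of the prior is therefore understood as independence of the weights $\bm w$.

Finally, the observations may be dependent, with only their conditional densities confined to the bands, as in \cite{Fauss2020}. This leads to
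\begin{equation}
\min\int_{\Omega^m}f\Bigl(\prod_{t=1}^m\bm p^{(t)}(\omega_t\mid\omega_1,\ldots,\omega_{t-1})\Bigr)\dint\mu^m ,
\label{eq:dep}
\end{equation}
where the minimum is over jointly measurable $\bm p^{(1)},\ldots,\bm p^{(m)}$ that are feasible for every value of the past. A feasible $\bm q$ is an \emph{i.i.d.\ solution} of \eqref{eq:dep} if the minimum is attained by using $\bm q$ for all $t$ and every past.

\section{Characterization of the Functionals}
\label{sec:results}

The function $f$ is called \emph{decomposable} if it is the sum of an affine function and convex functions $g_B(\bm x_B)$, where the index sets $B\subset\{1,\ldots,N\}$ are disjoint and each block $g_B$ is of one of the following types:
\begin{itemize}
\item \emph{univariate}: $|B|=1$;
\item \emph{binary}: $|B|=2$ and $g_B$ is homogeneous;
\item \emph{power}: $g_B=c\prod_{i\in B}x_i^{\alpha_i}$ with $c,\alpha_i\in\R$;
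\item \emph{logarithmic}: for some $c_i,c_{ij}\ge0$,
\begin{equation}
g_B=\sum_{i\in B}x_i\Bigl(c_i\log x_i+\sum_{j\in B\setminus\{i\}}c_{ij}\log\frac{x_i}{x_j}\Bigr).
\label{eq:log}
\end{equation}
\end{itemize}
It is called \emph{strongly decomposable} if the decomposition can be chosen such that, in every logarithmic block, only one index $i$ contributes to the outer sum in \eqref{eq:log}.

\subsection{Main Results}

\begin{theorem}[Independence of the Sample Size]
\label{th:size}
The following statements are equivalent.
\begin{enumerate}
\item There are integers $1\le k<m$ such that $I_f^k$ and $I_f^m$ have a common minimizer for every finite band system.
\item For every band system, one feasible vector minimizes $I_f^m$ for all $m\ge1$.
\item The function $f$ is decomposable.
\end{enumerate}
\end{theorem}

Since $k$ and $m$ are arbitrary, no further functionals are gained by restricting attention to large sample sizes.

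\begin{theorem}[Independence of the Prior and the Past]
\label{th:prior}
The following statements are equivalent.
\begin{enumerate}
\item For every $\bm w\in\X$ and every finite band system, $I_f$ and $I_{f^{\bm w}}$ have a common minimizer.
\item For every band system, one feasible vector minimizes $I_{f^{\bm w}}$ for all $\bm w\in\X$.
\item For every band system, one feasible vector is an i.i.d.\ solution of \eqref{eq:dep} for all $m\ge1$.
\item There is an $m\ge2$ such that \eqref{eq:dep} has an i.i.d.\ solution for every finite band system.
\item The function $f$ is strongly decomposable.
\end{enumerate}
\end{theorem}

That statement 1 of either theorem forces the stated form of $f$ is shown in Appendices~\ref{apx:test}--\ref{apx:integration}. All other implications are shown in Appendix~\ref{apx:direct}.

If $f$ is homogeneous, the nonaffine blocks are $f$-divergences of two densities, Hellinger transforms ($\sum_i\alpha_i=1$), and sums $\sum c_{ij}D_{\mathrm{KL}}(p_i\Vert p_j)$ of Kullback--Leibler divergences. For bounded losses, only the first kind remains.

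\begin{corollary}[Bounded Losses]
\label{cl:bounded}
Let $f$ be given by \eqref{eq:bayes} with a bounded loss. Then each statement in Theorems~\ref{th:size} and \ref{th:prior} holds if and only if $f$ is a linear function plus a sum of binary blocks on disjoint pairs of hypotheses.
\end{corollary}

The proof is given in Appendix~\ref{apx:bounded}.

\subsection{Remarks}

The idea behind Theorem~\ref{th:size} is to confine the uncertainty to two rare outcomes. The direction in which probability mass should be moved between them is determined by a partial derivative of $f$, averaged over the remaining $k-1$ or $m-1$ observations. In logarithmic coordinates these averages are convolutions, and a common minimizer forces their gradients to be parallel. This condition is polynomial in the convolution kernel and hence extends to signed kernels, some of which can be translated freely. A translation shifts the two averages by different amounts because $k\ne m$. Gradients at unrelated points must then be parallel, which leaves few possibilities for $f$.

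The band systems in this argument have zero width at most points, but this is not essential. If $I_f^k$ and $I_f^m$ have no common minimizer for a finite system, the same is true after all bands have been widened slightly. Otherwise, common minimizers of the widened systems would accumulate at one of the original system.

The theorems concern properties that hold for all bands. A particular band system can have a common minimizer even if $f$ is not decomposable.

\section{Examples}
\label{sec:examples}

In both explicit calculations below, $\mu$ is the counting measure.

\subsection{Weighted Sums of Kullback--Leibler Divergences}

The objective $\sum_{n<N}\alpha_nD_{\mathrm{KL}}(p_N\Vert p_n)$ of \cite[Sec.~VI-A]{Fauss2018} is strongly decomposable. By the argument in Appendix~\ref{apx:direct}, each of its single-sample minimizers remains least favorable for any number of observations, even dependent ones.

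Reversing the arguments of the divergences preserves the first of these properties, but not the second. Consider
\begin{equation*}
I_f(\bm p)=D_{\mathrm{KL}}(p_1\Vert p_3)+D_{\mathrm{KL}}(p_2\Vert p_3)
\end{equation*}
with $p_1=(\frac34,\frac14)$, $p_2=(\frac14,\frac34)$, and $p_3=(t,1-t)$, where $t\in[\frac14,\frac34]$. For every $m$, the minimizer of \eqref{eq:iid} is $t=\frac12$ and the minimum is $\frac m2\log\frac{27}{16}$. With weights $\bm w$, the minimizer moves to
\begin{equation*}
t=\frac{3w_1+w_2}{4(w_1+w_2)} .
\end{equation*}
Moreover, the equal mixture of the $m$-fold products of $p_1$ and $p_2$ has conditional densities in the third band. Using it in \eqref{eq:dep} gives a value of at most $2\log2$ for all $m$.

\subsection{Minimum Error Detection}

For $f(\bm x)=\max_nx_n$, the quantity $I_f^m/N$ is the largest probability of a correct decision among $N$ equally likely hypotheses. If $N\ge3$, Corollary~\ref{cl:bounded} shows that any two sample sizes are separated by some band system. For $N=3$ and sample sizes one and two, such a system is
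\begin{gather*}
p_1=(0.4+t,\ 0.2-t,\ 0.4),\qquad t\in[0,0.1],\\
p_2=(0.8,\ 0.1,\ 0.1),\qquad p_3=(0.1,\ 0.1,\ 0.8).
\end{gather*}
Direct summation yields
\begin{equation*}
I_f^1=1.8-t,\qquad I_f^2=1.96+0.4t+t^2 .
\end{equation*}
The least favorable density for one observation, $t=0.1$, is thus the most favorable one for two observations.

The mutual information between hypothesis and observation is not decomposable either. Its integrand satisfies
\begin{equation*}
x_ix_j\frac{\partial^2f}{\partial x_i\partial x_j}=-\frac{\pi_i\pi_jx_ix_j}{\sum_n\pi_nx_n},\qquad i\ne j .
\end{equation*}
All indices would therefore have to lie in one block. For $N\ge3$, this block would be of power or logarithmic type, in which case the left-hand side would be a monomial or a linear form.

\section{Conclusion}
\label{sec:conclusion}

The convex functionals whose minimizers under band constraints can be chosen independently of the sample size were determined, as were those whose minimizers can be chosen independently of the prior and of past observations. Among functionals that couple three or more densities, only products of powers and sums of Kullback--Leibler divergences and negative entropies qualify. The proof of necessity uses both bounds of a band, so it does not settle the corresponding question for contamination neighborhoods alone. Integrands that depend explicitly on the observation were not considered.

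\appendices

\section{Proof of the Direct Implications}
\label{apx:direct}

The feasible set is convex, closed, and bounded in the space of square-integrable functions, and $I_f$ is convex and continuous on it. Hence, $I_f$ always has a minimizer. The following fact is classical \cite{HuberStrassen1973,Kassam1981,Fauss2016}. A short proof is included for completeness.

\begin{lemma}
\label{lm:binary}
For $N=2$ and every band system, one feasible pair minimizes $I_g$ for all convex homogeneous $g$.
\end{lemma}

\begin{IEEEproof}
Let $\bm q$ be a minimizer for the integrand $-\sqrt{x_1x_2}$, and let $r=q_1/q_2$. The first partial derivative of this integrand is strictly increasing in $r$. Hence, there is a $c_1>0$ such that, almost everywhere, $q_1=p_1''$ on $\{r<c_1\}$ and $q_1=p_1'$ on $\{r>c_1\}$. Otherwise, moving a small mass from larger to smaller values of $r$ would reduce the objective. Likewise, there is a $c_2>0$ such that $q_2=p_2'$ on $\{r<c_2\}$ and $q_2=p_2''$ on $\{r>c_2\}$.

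Write $g(\bm x)=x_2\gamma(x_1/x_2)$ with $\gamma$ convex. Let $\gamma_1$ be the right derivative of $\gamma$, and let $\gamma_2(r)=\gamma(r)-r\gamma_1(r)$. Then $(\gamma_1(r),\gamma_2(r))$ is a subgradient of $g$ at $\bm q$, $\gamma_1$ is nondecreasing, and $\gamma_2$ is nonincreasing. For feasible $\bm p$, it follows that
\begin{align*}
g(\bm p)-g(\bm q)&\ge\sum_{n=1}^2\gamma_n(r)(p_n-q_n)\\
&\ge\sum_{n=1}^2\gamma_n(c_n)(p_n-q_n).
\end{align*}
The last expression integrates to zero.
\end{IEEEproof}

Fixing $p_2$ to be constant shows that a single band contains a density that minimizes all univariate convex functionals.

\emph{Theorem~\ref{th:prior}, 5 $\Rightarrow$ 2.} Affine terms are constant on the feasible set, and different blocks can be minimized separately. Univariate and binary blocks keep their type under weighting, so they are covered by Lemma~\ref{lm:binary}. A power block is multiplied by $\prod_iw_i^{\alpha_i}>0$. A logarithmic block with the single contributing index $i$ is multiplied by $w_i$, up to a linear term. In the last two cases, the minimizers do not change.

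\emph{Theorem~\ref{th:prior}, 2 $\Rightarrow$ 3 $\Rightarrow$ 4.} Let $\bm q$ minimize all $I_{f^{\bm w}}$. In \eqref{eq:dep}, replace $\bm p^{(t)}$ by $\bm q$ for $t=m,m-1,\ldots,1$, in this order. At step $t$, the product $\bm w$ of the other $m-1$ factors does not depend on $\omega_t$. The integral over $\omega_t$ is therefore $I_{f^{\bm w}}$ evaluated at a feasible vector, and the replacement does not increase it. This proves statement 3, which contains statement 4.

\emph{Theorem~\ref{th:prior}, 4 $\Rightarrow$ 1.} Given $\bm w$ and a finite band system, halve $\mu$ and add three points $o,o',o''$ with masses $\eta,\eta,1$, where $\eta>0$ is small. Fix the density vectors at these points to be $\bm1$, $\bm w$, and $\frac12\bm1-\eta(\bm1+\bm w)$. The feasible vectors on the original points are unchanged, and every single-sample objective is halved and shifted by a constant. An i.i.d.\ solution of \eqref{eq:dep} for the new system must be an optimal choice of $\bm p^{(m)}$ after every past, since every past has positive mass. The pasts $(o,\ldots,o)$ and $(o,\ldots,o,o')$ show that it minimizes both $I_f$ and $I_{f^{\bm w}}$.

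\emph{Theorem~\ref{th:size}, 3 $\Rightarrow$ 2 $\Rightarrow$ 1.} The blocks can again be minimized separately. The first three types are strongly decomposable and are covered by the implications above. A logarithmic block $g$ satisfies $I_g^m=mI_g$. This proves statement 2, which contains statement 1. \hfill$\square$

\section{Two Auxiliary Tools}
\label{apx:test}

\subsection{A Two-Point Test}

For a convex function $G$ on $\X$, an index $n$, points $\bm x,\bm x'\in\X$, and $0<\theta<x_n'$, define
\begin{equation*}
\Phi_G(t)\coloneqq G(\bm x+t\bm e_n)+G(\bm x'-t\bm e_n),\qquad t\in[0,\theta].
\end{equation*}
Two convex functions $G$ and $H$ are called \emph{compatible} if $\Phi_G$ and $\Phi_H$ have a common minimizer for all such choices. Since $[0,\theta]$ is compact, the existence of a common minimizer is preserved under uniform limits. Compatible functions satisfy
\begin{equation}
\bigl(G_n(\bm x)-G_n(\bm x')\bigr)\bigl(H_n(\bm x)-H_n(\bm x')\bigr)\ge0
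\label{eq:comonotone}
\end{equation}
whenever these derivatives exist. Indeed, the two factors are the slopes of $\Phi_G$ and $\Phi_H$ at zero. If they had opposite signs, zero would be the unique minimizer of one function and not a minimizer of the other.

Now let $\mu_1,\ldots,\mu_K>0$ and $\bm r_1,\ldots,\bm r_K\in\X$ satisfy $\sum_l\mu_l\bm r_l=\bm1$, and define
\begin{equation*}
(Tf)(\bm x)\coloneqq\sum_{l=1}^K\mu_lf(\bm r_l\bm x).
\end{equation*}
For small $\eta>0$, put $\bm s=\bm1-\eta(\bm x+\bm x')$. Consider $K+2$ points with masses $\eta,\eta,\mu_1,\ldots,\mu_K$, and let $\bm p_t$ take the values
\begin{equation}
\bm x+t\bm e_n,\quad\bm x'-t\bm e_n,\quad\bm s\bm r_1,\ \ldots,\ \bm s\bm r_K
\label{eq:system}
\end{equation}
on them. Allow the $n$th density to vary in $[x_n,x_n+\theta]$ at the first point and in $[x_n'-\theta,x_n']$ at the second, and fix all other values. The feasible set of this finite band system is exactly $\{\bm p_t:0\le t\le\theta\}$.

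Sort the terms of $I_f^k(\bm p_t)$ by the number of observations that fall on the first two points. Terms with none do not depend on $t$. Terms with at least two contribute $O(\eta^2)$. With $G=T^{k-1}f$, the terms with exactly one add up to
\begin{equation*}
k\eta\bigl[G(\bm s^{k-1}(\bm x+t\bm e_n))+G(\bm s^{k-1}(\bm x'-t\bm e_n))\bigr].
\end{equation*}
After subtracting a constant and dividing by $k\eta$, the objective thus converges uniformly to $\Phi_G$ as $\eta\to0$. The same holds with $m$ in place of $k$. Consequently, statement 1 of Theorem~\ref{th:size} implies that
\begin{equation}
T^{k-1}f\ \text{ and }\ T^{m-1}f\ \text{ are compatible.}
\label{eq:compat_size}
\end{equation}
Since $I_g(\bm p_t)$ equals $\eta\Phi_g(t)$ plus a constant for every $g$, statement 1 of Theorem~\ref{th:prior} implies that
\begin{equation}
f\ \text{ and }\ f^{\bm w}\ \text{ are compatible for all }\bm w\in\X.
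\label{eq:compat_prior}
\end{equation}

\subsection{Parallel Gradients}

From here on, derivatives of nonsmooth functions on $\R^N$ are generalized functions, i.e., Schwartz distributions. Test functions are smooth and compactly supported.

A generalized function $U$ is called a \emph{ridge} if $\nabla U\wedge\bm\beta=0$ for some $\bm\beta$ of unit length. Equivalently, $\partial_{\bm h}U=0$ for all $\bm h\perp\bm\beta$. Constants are ridges. By compactness of the unit sphere, a limit of a sequence of ridges is a ridge.

\begin{lemma}
\label{lm:wedge}
Let $U$ be a locally bounded function whose gradient is a locally finite measure, and let $v$ be smooth.
\begin{enumerate}
\item If $(U(\bm y)-U(\bm y'))(v(\bm y)-v(\bm y'))\ge0$ for all $\bm y,\bm y'$ outside a null set, then $\nabla U\wedge\nabla v=0$.
\item If $\nabla U\wedge\nabla v(\cdot+\bm z)=0$ for all $\bm z$, and neither $U$ nor $v$ is constant, then both are ridges.
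\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The measure $\nabla U\wedge\nabla v$ vanishes on $\{\nabla v=0\}$. Near any other point, $v$ is one of the coordinates of a smooth coordinate box. Within this box, and ignoring the null set, let $\varphi(t)=\sup\{U(\bm y):v(\bm y)<t\}$. Then $\varphi$ is nondecreasing and $\varphi(v)\le U\le\varphi(v+)$. As $\varphi$ has at most countably many jumps, $U=\varphi(v)$ almost everywhere in the box. Approximating $\varphi$ by smooth functions proves the first claim.

For the second claim, let $\chi$ and $\psi$ be test functions. Apply the assumed identity to $\chi(\bm y)\psi(\bm y+\bm z)$ and integrate over $\bm z$. Fubini's theorem yields
\begin{equation*}
\Bigl(\int\chi\,\nabla U\Bigr)\wedge\Bigl(\int\psi\,\nabla v\Bigr)=0 .
\end{equation*}
Fixing $\psi$ such that the second factor is nonzero shows that $U$ is a ridge. The argument for $v$ is symmetric.
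\end{IEEEproof}

\section{The Form of the Partial Derivatives}
\label{apx:derivatives}

Define $u_n(\bm y)\coloneqq f_n(e^{\bm y})$. Since $f$ is convex, $u_n$ exists almost everywhere, is locally bounded, and has a locally finite measure as its gradient \cite[Ch.~6]{Evans1992}. Let $V_n$ be the span of the $N$ functions $e^{y_j-y_n}$, $j=1,\ldots,N$.

\begin{lemma}
\label{lm:dichotomy}
Under statement 1 of Theorem~\ref{th:prior}, every $u_n$ is a ridge. Under statement 1 of Theorem~\ref{th:size}, for every $n$, either $u_n$ is a ridge or all components of $\nabla u_n$ lie in $V_n$.
\end{lemma}

\begin{IEEEproof}
Fix $n$ and write $u=u_n$. For a test function $\sigma$, define the smooth function
\begin{equation*}
(S_\sigma u)(\bm y)\coloneqq\int u(\bm y+\bm z)\sigma(\bm z)\dint\bm z .
\end{equation*}

Assume statement 1 of Theorem~\ref{th:prior}. By \eqref{eq:comonotone} and \eqref{eq:compat_prior}, $u(\bm y)<u(\bm y')$ implies $u(\bm y+\bm z)\le u(\bm y'+\bm z)$ for almost all $\bm z$. The first part of Lemma~\ref{lm:wedge} gives $\nabla u\wedge\nabla S_\sigma u=0$ for every $\sigma\ge0$, and hence also for all translates of such a $\sigma$. If $u$ is not constant, some $S_\sigma u$ is not constant either. The second part of the lemma then shows that $u$ is a ridge.

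For the rest of the proof, assume statement 1 of Theorem~\ref{th:size}, and put $a=k-1$ and $b=m-1$, so that $0\le a<b$. Define the moments
\begin{equation*}
\ell_j(\sigma)\coloneqq\int e^{z_j-z_n}\sigma(\bm z)\dint\bm z,\qquad j=1,\ldots,N.
\end{equation*}
Let $\A$ be the space of test functions whose $N$ moments are equal, and let $\A_0$ be the subspace on which they vanish.

Translating $\sigma$ by $\bm\zeta$ multiplies $\ell_j(\sigma)$ by $e^{\zeta_j-\zeta_n}$. Thus, $\A_0$ is translation invariant. Moreover, any positive vector of moments is attained by a scaled translate of any nonzero $\sigma\ge0$. This has two consequences. First, for every compact set, $\A$ contains a nonnegative function that is positive on it: take any such test function and add a second one that equalizes the moments. Second, small translations of standard mollifiers yield probability densities $\rho_\varepsilon\in\A$ whose supports shrink to the origin as $\varepsilon\to0$.

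\emph{Step 1: For all $\sigma\in\A$,}
\begin{equation}
\nabla S_\sigma^au\wedge\nabla S_\sigma^bu=0 .
\label{eq:key}
\end{equation}
Suppose first that $\sigma\ge0$ and that its moments equal one. The measure $\mathrm d\nu=e^{-z_n}\sigma(\bm z)\dint\bm z$ satisfies $\int e^{\bm z}\dint\nu=\bm1$. Define
\begin{equation*}
(T_\nu f)(\bm x)\coloneqq\int f(e^{\bm z}\bm x)\dint\nu(\bm z).
\end{equation*}
Partition the support of $\nu$ into finitely many small cells and discard those of measure zero. Let $\mu_l$ be the $\nu$-mass of the $l$th cell and $\bm r_l$ the $\nu$-average of $e^{\bm z}$ over it. Then $\sum_l\mu_l\bm r_l=\bm1$. As the cells shrink, $T^af\to T_\nu^af$ and $T^bf\to T_\nu^bf$ locally uniformly. By \eqref{eq:compat_size}, the limits are compatible. By dominated convergence, their $n$th partial derivatives at $e^{\bm y}$ are $S_\sigma^au(\bm y)$ and $S_\sigma^bu(\bm y)$. Now \eqref{eq:comonotone} and Lemma~\ref{lm:wedge} give \eqref{eq:key}.

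By scaling, \eqref{eq:key} holds for all nonnegative $\sigma\in\A$. For general $\sigma\in\A$, choose a nonnegative $\rho\in\A$ that is positive on the support of $\sigma$. The left-hand side of \eqref{eq:key}, evaluated at $\sigma+\lambda\rho$, is a polynomial in $\lambda$ that vanishes for all large $\lambda$. It therefore vanishes at $\lambda=0$.

\emph{Step 2: There is a $\bm\beta\ne0$ such that $\partial_{\bm h}u$ is smooth for all $\bm h\perp\bm\beta$.}
Let $\sigma\in\A_0$. Translating $\sigma$ by $\bm\zeta$ shifts the argument of $S_\sigma^au$ by $a\bm\zeta$ and that of $S_\sigma^bu$ by $b\bm\zeta$. Applying \eqref{eq:key} to the translate yields
\begin{equation*}
\nabla S_\sigma^au\wedge(\nabla S_\sigma^bu)\bigl(\cdot+(b-a)\bm\zeta\bigr)=0
\end{equation*}
for all $\bm\zeta$. If $S_\sigma^au$ is constant, so is $S_\sigma^bu$. Since $b\ne a$, Lemma~\ref{lm:wedge} shows that $S_\sigma^bu$ is a ridge in every case.

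The elliptic operator $\D=\sum_j\partial_j^2+2\partial_n$ annihilates $V_n$. By partial integration, $\sigma=(\sum_j\partial_j^2-2\partial_n)\rho_\varepsilon$ lies in $\A_0$ and satisfies $S_\sigma^bu=S_{\rho_\varepsilon}^b\D^bu$. Letting $\varepsilon\to0$ shows that $\D^bu$ is a ridge, with some direction $\bm\beta$. Hence, $\D^b(\partial_{\bm h}u)=0$ for all $\bm h\perp\bm\beta$. The claim follows because every generalized function annihilated by an elliptic operator with constant coefficients is smooth \cite[Thm.~8.12]{Rudin1991}.

\emph{Step 3: For all $\tau\in\A_0$,}
\begin{equation}
\nabla u\wedge\nabla S_\tau u=0 .
\label{eq:linearized}
\end{equation}
Apply \eqref{eq:key} to $\sigma=\rho_\varepsilon+\lambda\tau$, and express the gradients in an orthogonal basis that contains $\bm\beta$. Every product in an off-diagonal entry of \eqref{eq:key} has a factor that is a derivative in a direction orthogonal to $\bm\beta$. By Step 2, this factor converges locally uniformly, with all its derivatives, as $\varepsilon\to0$. The other factor converges as a generalized function. The product of two such sequences converges to the product of their limits \cite[Thm.~6.18]{Rudin1991}. Therefore,
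\begin{equation*}
\nabla(1+\lambda S_\tau)^au\wedge\nabla(1+\lambda S_\tau)^bu=0
\end{equation*}
for all $\lambda\in\R$. The coefficient of $\lambda$ in this polynomial is $(b-a)\nabla u\wedge\nabla S_\tau u$, which proves \eqref{eq:linearized}.

\emph{Step 4: Conclusion.}
Suppose that $u$ is not a ridge. Since \eqref{eq:linearized} holds for all translates of $\tau$, Lemma~\ref{lm:wedge} shows that $S_\tau u$ is constant for every $\tau\in\A_0$. Hence, each $\partial_ju$, viewed as a linear functional on test functions, vanishes on the common kernel $\A_0$ of $\ell_1,\ldots,\ell_N$. It is thus a linear combination of these functionals, i.e., an element of $V_n$.
\end{IEEEproof}

\section{Completion of the Proofs of Theorems~\ref{th:size} and \ref{th:prior}}
\label{apx:integration}

Assume statement 1 of either theorem. With $\bm x=e^{\bm y}$, define the generalized functions
\begin{equation*}
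M_{ij}\coloneqq e^{y_i}\partial_ju_i=x_ix_j\frac{\partial^2f}{\partial x_i\partial x_j}.
\end{equation*}
The matrix $\bm M$ is symmetric and positive semidefinite. Call $i\ne j$ \emph{adjacent} if $M_{ij}\ne0$. Mixed derivatives between different connected components $B$ of this graph vanish, so that $f=\sum_Bg_B(\bm x_B)$ with convex functions $g_B$. A component of size one is a univariate block. Fix a component with $|B|\ge2$.

Call row $i$ \emph{linear} if each of its entries is a linear form in $\bm x$. This is the second alternative in Lemma~\ref{lm:dichotomy}. Under the first alternative, $u_i$ is a ridge with some direction $\bm\beta_i$. Row $i$ is then $\bm\beta_i$ times a scalar generalized function, and
\begin{equation}
\partial_{\bm h}M_{ij}=h_iM_{ij}\qquad\text{for all }\bm h\perp\bm\beta_i,
\label{eq:eigen}
\end{equation}
where the derivative is taken with respect to $\bm y$.

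The following observation is used repeatedly. If a finite sum of fields $\bm v\,e^{\langle\bm\gamma,\bm y\rangle}$ with distinct exponents $\bm\gamma$ is a gradient, then each $\bm v$ with $\bm\gamma\ne0$ is a multiple of its $\bm\gamma$. This follows from the symmetry of second derivatives and the linear independence of the exponentials.

\emph{Case 1: Some row in $B$ is linear.}
Suppose that row $j$ is linear, that $i$ is adjacent to $j$, and that $u_i$ is a ridge. All entries of row $i$ are constant multiples of $M_{ij}=M_{ji}$, so row $i$ is linear too. By Lemma~\ref{lm:dichotomy} and connectedness, all rows in $B$ are linear. The observation above gives
\begin{equation*}
u_i=d_i+\sum_{j\in B}a_{ij}\log x_j+\sum_{j\in B\setminus\{i\}}b_{ij}\frac{x_j}{x_i}
\end{equation*}
for all $i\in B$, with constant coefficients. For $i\ne j$, it follows that $M_{ij}=a_{ij}x_i+b_{ij}x_j$, and symmetry forces $b_{ij}=a_{ji}$. Hence, up to an affine term, $g_B=\sum_{i,j\in B}a_{ij}x_i\log x_j$. This is \eqref{eq:log} with $c_{ij}=-a_{ij}$ and $c_i=\sum_ja_{ij}$.

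The quadratic form of $\bm M$ on $B$ is
\begin{equation}
\sum_{i\in B}x_i\Bigl(c_ih_i^2+\sum_{j\in B\setminus\{i\}}c_{ij}(h_i-h_j)^2\Bigr).
\label{eq:form}
\end{equation}
It is nonnegative for all $\bm x>0$, so each bracket is nonnegative. For fixed $i$, the linear forms $h_i$ and $h_i-h_j$, $j\ne i$, are independent. Therefore, all $c_i$ and $c_{ij}$ are nonnegative, and the block is logarithmic.

\emph{Case 2: All $u_i$ with $i\in B$ are ridges.}
Suppose first that $\bm\beta_i$ and $\bm\beta_j$ are parallel for some adjacent pair. Applying \eqref{eq:eigen} to $M_{ij}=M_{ji}\ne0$ gives $h_i=h_j$ for all $\bm h\perp\bm\beta_i$. Both directions are thus parallel to $\bm e_i-\bm e_j$. Hence, $B=\{i,j\}$, and both rows sum to zero. The latter means that $g_B-x_if_i-x_jf_j$ is constant. By Euler's identity, $g_B$ is homogeneous up to this constant, and the block is binary.

Otherwise, for every adjacent pair, the hyperplanes orthogonal to $\bm\beta_i$ and $\bm\beta_j$ span $\R^N$. By \eqref{eq:eigen}, there is then an $\bm\alpha$ with $\nabla M_{ij}=\bm\alpha M_{ij}$, so $M_{ij}$ is a multiple of $e^{\langle\bm\alpha,\bm y\rangle}$. Since the entries of each row are proportional and $B$ is connected, the same $\bm\alpha$ serves all entries:
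\begin{equation}
M_{ij}=C_{ij}e^{\langle\bm\alpha,\bm y\rangle},\qquad i,j\in B,
\label{eq:monomial}
\end{equation}
with constants $C_{ij}$. The vector $\bm\alpha$ is supported on $B$, because these entries depend only on $\bm x_B$.

If $\bm\alpha=\bm e_l$ for some $l$, the rows are linear and Case 1 applies. Comparing \eqref{eq:form} with \eqref{eq:monomial} shows that only $i=l$ contributes to \eqref{eq:log}.

If $\bm\alpha\ne\bm e_l$ for all $l$, the observation applied to $\nabla u_i$ gives
\begin{equation*}
u_i=\kappa_ie^{\langle\bm\alpha-\bm e_i,\bm y\rangle}+d_i,\qquad i\in B,
\end{equation*}
with constants $\kappa_i$ and $d_i$. Here $\bm\alpha\ne0$, since otherwise no two indices in $B$ would be adjacent. As a function of $\bm y_B$, the difference $g_B-\sum_{i\in B}d_ix_i$ has gradient $\bm\kappa e^{\langle\bm\alpha,\bm y\rangle}$. By the observation, it equals $c\,e^{\langle\bm\alpha,\bm y\rangle}$ plus a constant. The block is thus of power type.

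Under statement 1 of Theorem~\ref{th:size}, Lemma~\ref{lm:dichotomy} ensures that Case 1 or Case 2 applies to every component with $|B|\ge2$, so $f$ is decomposable. Under statement 1 of Theorem~\ref{th:prior}, Case 2 always applies, so $f$ is strongly decomposable. \hfill$\square$

\section{Proof of Corollary~\ref{cl:bounded}}
\label{apx:bounded}

Every statement in the two theorems implies that $f$ is decomposable. The function \eqref{eq:bayes} is homogeneous, so its partial derivatives are invariant under scaling of $\bm x$. Univariate blocks are therefore affine. Since the loss is bounded, the partial derivatives are also bounded on $\X$. A power or logarithmic block has bounded partial derivatives only if it is affine. Only binary blocks and an affine term remain, and the latter is linear by homogeneity. Conversely, a function of this form is strongly decomposable. \hfill$\square$

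\end{document}
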